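# On the Law of Large Numbers for Discounted Dynamic Programming with Unbounded Returns

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study discounted dynamic programs with $m<\infty$ actions and i.i.d. shocks whose law is known only through $n$ observations. The state space is arbitrary, and the law of motion and the return are known measurable functions. We solve the Bellman equation with the empirical shock law and with returns cut off at level $n$. The resulting value converges almost surely to the true one if the return is bounded below, or if its positive part is uniformly integrable over policies. No cut-off of higher order has this property. Without a cut-off, convergence can fail even under the usual weighted norm condition. When the normalized discounted $p$-th moment of the return is at most one under every policy, $1<p\le2$, and the discount factor satisfies $\beta\ge1/2$, the minimax error for both values and policies has the exact order $\min\{1,\log m/((1-\beta)^2n)\}^{1-1/p}$. Using action grids, we apply the results to growth models with nonnegative utility.

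**Key words:** Stochastic dynamic programming, unbounded returns, empirical Bellman equation, strong law of large numbers, stochastic optimal growth

**JEL Classification Numbers:** C14, C61, C63

## 1. Introduction

Blackwell (1965) based discounted dynamic programming on the contraction principle, under the assumption that returns are bounded. Two methods of removing this assumption have become standard. One is the weighted norm of Wessels (1977) and Boyd (1990). The other is the local contraction of Rincón-Zapatero and Rodríguez-Palmero (2003), which Matkowski and Nowak (2011) corrected and carried over to stochastic models. The growth models of Matkowski and Nowak have bounded shocks. Jaśkiewicz and Nowak (2011), Ma et al. (2022) and Rincón-Zapatero (2024) admit unbounded shocks by restricting expected growth.

All these papers take the law of the shock as given. In estimation and in Monte Carlo computation it is replaced by the empirical law of a sample. The conditions of Matkowski and Nowak restrict only the transitions that are possible, so in their growth models they survive this replacement. Conditions on expectations need not survive it. This raises two questions. Does dynamic programming have a counterpart of Kolmogorov's strong law, with no growth or continuity assumption? And how many observations are needed to solve a model with unbounded returns?

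The aim of this paper is to answer both questions for models with $m<\infty$ actions, i.i.d. shocks, and a known measurable law of motion and return function.

* **The strong law (Theorem 1).** Cut the return off at $\pm M_n$, where $M_n\to\infty$ and $M_n=O(n)$. If the return is bounded on one side, the empirical value converges almost surely to the true value, finite or not. For returns unbounded on both sides, uniform integrability of the positive part suffices. The two conditions on $M_n$ are necessary. If both parts are uniformly integrable, the empirical stationary policies are almost surely asymptotically optimal.
* **The exact rate (Theorems 2 and 3).** Suppose the normalized discounted $p$-th moment of the return is at most one under every policy, where $1<p\le2$, and let $\beta\ge1/2$. For small $\epsilon$, the worst-case number of observations needed to find the normalized value, or a policy, with expected error $\epsilon$ is
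$$\frac{\log m}{(1-\beta)^2\,\epsilon^{p/(p-1)}}$$
up to factors depending only on $p$. The state and shock spaces do not enter.

Earlier consistency theorems impose regularity. Rust (1997), Pál and Stachurski (2013) and Chen et al. (2026) treat compact models with bounded returns, and Haskell et al. (2016) treat finite ones. For unbounded returns, the closest results known to us are those of Minjárez-Sosa (2020), who uses weighted norms and equicontinuity, and of Keehan and Royset (2025), who use equi-semicontinuity and asymptotic integrability conditions.

The idea that finitely many actions make the state space irrelevant comes from Kearns et al. (2002). They, like Beck et al. (2023), draw fresh shocks throughout a recursive tree. Ng and Jordan (2000) reuse one set of draws, but restrict the complexity of the policy class. The exponent $1-1/p$ is familiar from truncated estimators of a single mean, see Bubeck et al. (2013).

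Section 2 gives a counterexample for the model without a cut-off. Section 3 contains our main tool, an entropy estimate for a policy run on the sample from which it was computed. The main results are in Section 4. Sections 5 and 6 deal with infinite action spaces and stochastic growth.

## 2. Sample averages: a counterexample

Under assumption D2 of Matkowski and Nowak (2011), the state moves from a set $K_j$ into $K_{j+1}$, and the bound for the return on $K_j$ grows geometrically at a rate below $1/\beta$. The following example shows that sample averages can fail as soon as this rate exceeds $1/\beta$.

**Example 1:** Fix $\kappa\in(0,1)$ and put $k_t:=i$ for $i!\le t<(i+1)!$. The state is $(t,y_t)$, the return is $y_t$, and actions have no effect. Let $y_1=1$ and
$$y_{t+1}=y_t\big(1+\kappa\cos(2\pi k_tz_t)\big),$$
where the shocks $z_t$ are independent and uniform on $[0,1]$. The data are continuous and the shocks are bounded. The weight $1+y$ is preserved in expectation. Hence the weighted norm condition holds for every $\beta<1$, and the expected discounted return is $1/(1-\beta)$.

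Now let the shocks have any finitely supported law $\nu$, and put $c(i):=\int\cos(2\pi iz)\,\nu(dz)$. Dirichlet's theorem on simultaneous approximation gives $\limsup_i c(i)=1$. At $t=(i+1)!$ the expectation of $y_t$ is at least
$$(1-\kappa)^{i!}\,(1+\kappa c(i))^{(i+1)!-i!}.$$
The $t$-th roots of these numbers have upper limit $1+\kappa$. Thus, if $\beta(1+\kappa)>1$, the empirical value is infinite *for every sample of every size*.

If $\beta(1+\kappa)<1$, the sets $K_j=\{t\le j,\ y\le(1+\kappa)^j\}$ satisfy D2. In this example, therefore, the local contraction threshold is exactly the threshold for the use of sample averages.

## 3. Policies run on their own sample

Let $A=\{1,\dots,m\}$ with $m\ge2$, and let $\mu$ be a probability measure on a Borel space $Z$. A *policy* $\pi$ is a sequence of measurable maps $\pi_t:Z^{t-1}\to A$. Given shocks $z_1,z_2,\dots$, it produces actions $a_t=\pi_t(z_1,\dots,z_{t-1})$ and histories
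$$h_t=(a_1,z_1,\dots,z_{t-1},a_t).$$
A *randomized policy* draws $a_t$ from a kernel given the past. It is a mixture of policies. We write $E^\pi$ for expectation when the shocks are i.i.d. with law $\mu$.

The *sample* $\xi_1,\xi_2,\dots$ is another i.i.d. sequence with law $\mu$, to which $\mathbb P$ and $\mathbb E$ refer. Let $\mu_n$ be the empirical law of $\xi_1,\dots,\xi_n$. We write $E_n^\pi$ and $\bar E_n^\pi$ for expectation when the shocks are drawn from $\xi_1,\dots,\xi_n$ with and without replacement, respectively. The superscript is omitted for functions of the shocks alone.

A *sample policy* $\Pi$ is a policy that depends, jointly measurably, on the sample. An event or a sample policy is *$n$-symmetric* if permutations of $\xi_1,\dots,\xi_n$ leave it unchanged. It may depend on later observations.

Let $H_t$ be the history that $\Pi$ produces when $z_s=\xi_s$ for all $s<t$. If $\Pi$ and an event $B$ are $n$-symmetric, averaging over permutations gives
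$$\mathbb E[1_B\,Y(H_t)]=\mathbb E[1_B\,\bar E_n^\Pi Y(h_t)] \tag{1}$$
for bounded measurable $Y$ and $t-1\le n$.

We use three standard properties of the relative entropy $D$, see Dupuis and Ellis (1997) and Boucheron et al. (2013). The first is the chain rule. The second is that the entropy relative to a product measure is at least the sum of the relative entropies of the marginals. The third is
$$\int Y\,dQ\le\log\int e^Y dR+D(Q\|R). \tag{2}$$

The next lemma combines two known ideas. Csiszár (1984) observed that conditioning a large sample on a symmetric event changes each coordinate little. Russo and Zou (2016) bounded the bias of a data-based choice by the information it carries; see also Blanc (2023).

**Lemma 1:** *Let $\Pi$ and $B$ be $n$-symmetric, with $\mathbb P(B)\ge e^{-\ell}$. There is a randomized policy $\pi'$, not depending on the sample, such that*
$$\mathbb E[Y(H_t)\mid B]\le E^{\pi'}\frac{e^{\theta Y(h_t)}-1}{\theta}+\frac{t(t-1)\log m+2(t-1)\ell}{\theta n} \tag{3}$$
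*whenever $t-1\le n/2$, $\theta>0$ and $Y$ is bounded and measurable. If $\Pi$ is a fixed policy $\pi$, one can take $\pi'=\pi$.*

**Proof:** Put $Q:=\mathbb P(\cdot\mid B)$. Let $\pi'_t$ be the conditional law under $Q$ of the last action in $H_t$, given the preceding part of $H_t$. If $\Pi=\pi$, these kernels can be taken to be those of $\pi$.

Fix $s\le n$. Compare the $Q$-law of $(a_1,\dots,a_s,\xi_1,\dots,\xi_n)$ with the product of the uniform law on $A^s$ and $\mu^n$. Its density is at most $m^se^\ell$, so its relative entropy is at most $s\log m+\ell$. By the chain rule, the same bound holds for the mean entropy, relative to $\mu^{n-s+1}$, of the conditional law of $(\xi_s,\dots,\xi_n)$ given $H_s$.

Permutations of $\xi_s,\dots,\xi_n$ change neither $B$ nor $H_s$. These variables therefore have the same conditional law given $H_s$, and
$$\int D\big(Q(\xi_s\in\cdot\mid H_s)\,\big\|\,\mu\big)\,dQ\le\frac{s\log m+\ell}{n-s+1}.$$
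The law of $H_t$ under $Q$ and that of $h_t$ under $\pi'$ have the same action kernels. By the chain rule their relative entropy is at most
$$\sum_{s=1}^{t-1}\frac{s\log m+\ell}{n-s+1}\le\frac{t(t-1)\log m+2(t-1)\ell}{n}.$$
Apply (2) to $\theta Y$ and use $\log y\le y-1$. □

We also need the strong law for U-statistics of Hoeffding (1961): if $Y$ is $\mu^r$-integrable on $Z^r$, then $\bar E_nY\to EY$ almost surely.

**Lemma 2:** *Let $Y:Z^r\to[0,\infty)$ be measurable and $C>0$. Put*
$$R_n(Y):=n^{-r}\sum\big(Y(\xi_{i_1},\dots,\xi_{i_r})\wedge Cn\big),$$
*where the sum is over the tuples in $\{1,\dots,n\}^r$ with a repeated index. Then $R_n(Y)\le Cr^2$, and $R_n(Y)\to0$ almost surely.*

**Proof:** The proportion of such tuples is at most $r(r-1)/(2n)$, which gives the bound. Group the tuples according to which indices coincide. Each pattern turns $Y$ into a finite function $Y'$ of at most $r-1$ variables, and contributes at most $\bar E_n[(Y'/n)\wedge C]$. By Hoeffding's theorem, the upper limit of this is at most $E[(Y'/K)\wedge C]$ for every integer $K$. Let $K\to\infty$. □

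## 4. The model and main results

A *model* consists of the following objects.

**A1:** $X$ is a measurable *state space*, and $x_1\in X$ is the initial state.

**A2:** The *action set* $A$ and the *shock law* $\mu$ on $Z$ are as in Section 3.

**A3:** The *law of motion* is $x_{t+1}=F(x_t,a_t,z_t)$, where $F$ is measurable.

**A4:** The *return* $u:X\times A\to\mathbb R$ is measurable, and $\beta\in(0,1)$.

Policies based on past states are among the policies of Section 3. Put $w_t:=(1-\beta)\beta^{t-1}$. For a measurable $f:X\times A\to\mathbb R$, define the normalized return and value by
$$J(\pi,f):=\sum_{t=1}^\infty w_tE^\pi f(x_t,a_t),\qquad V(f):=\sup_\pi J(\pi,f),$$
provided that for each policy the positive or the negative part of $f$ has a finite sum. Define $J_n$ and $V_n$ in the same way with $\mu_n$ in place of $\mu$.

For bounded $f$ and any shock law $\nu$, the operator
$$T_\nu v(x):=\max_{a\in A}\Big((1-\beta)f(x,a)+\beta\int v(F(x,a,z))\,\nu(dz)\Big) \tag{4}$$
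is a contraction on the bounded measurable functions. Its fixed point is the value function, and the smallest maximizer defines an optimal stationary policy (Blackwell, 1965). For $\nu=\mu_n$ we call this policy the *empirical policy* for $f$. It is an $n$-symmetric sample policy.

Throughout, we write
$$[u]_M:=\max\{-M,\min\{u,M\}\},\qquad \delta:=\frac{\log m}{(1-\beta)^2n}.$$

**Proposition 1:** *Let $|f|\le M$, $0<\epsilon\le1$ and $\ell\ge0$. Put*
$$\Delta:=M\Big(5\delta+\frac{2\ell}{(1-\beta)n}\Big).$$
*Each of the inequalities*
$$V(f-\epsilon f^2/M)-\Delta/\epsilon\ \le\ V_n(f)\ \le\ V(f+\epsilon f^2/M)+\Delta/\epsilon$$
*fails with probability at most $e^{-\ell}$.*

**Proof:** Let $\Pi$, $B$ and $\pi'$ be as in Lemma 1, and suppose first that $t-1\le n/2$. Conditionally on having distinct indices, draws with replacement are draws without replacement. Hence $E_n^\Pi f(x_t,a_t)$ and $\bar E_n^\Pi f(x_t,a_t)$ differ by at most $Mt(t-1)/n$.

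Use (1), then (3) with $\theta=\epsilon/M$, and the inequality $e^y\le1+y+y^2$ for $|y|\le1$. We obtain
$$\mathbb E[E_n^\Pi f(x_t,a_t)\mid B]\le E^{\pi'}(f+\epsilon f^2/M)(x_t,a_t)+\frac M\epsilon\cdot\frac{t(t-1)(1+\log m)+2(t-1)\ell}{n}.$$
This also holds when $t-1>n/2$, because the last term is then at least $2M$.

We have $\sum w_tt(t-1)\le2/(1-\beta)^2$, $\sum w_t(t-1)\le1/(1-\beta)$ and $2(1+\log m)\le5\log m$. Summation therefore gives
$$\mathbb E[J_n(\Pi,f)\mid B]\le J(\pi',f+\epsilon f^2/M)+\Delta/\epsilon. \tag{5}$$

Let $B$ be the event that the upper inequality fails. If $\mathbb P(B)>e^{-\ell}$, then (5), with $\Pi$ the empirical policy, is a contradiction. For the lower inequality, apply (5) to $-f$ and to a fixed policy attaining $V(f-\epsilon f^2/M)$. □

Taking $\ell=2\log n$, applying the Borel–Cantelli lemma and letting $\epsilon\to0$, we get
$$V_n(f)\to V(f)\quad\text{almost surely, for bounded } f. \tag{6}$$
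When $M$ is of order $n$, the term $\Delta$ does not vanish. A finer use of Lemma 1 is then required.

**Proposition 2:** *Let $g:X\times A\to[0,\infty)$ be measurable, and let $M_n\to\infty$ with $M_n\le Cn$. Then $V_n(g\wedge M_n)\to V(g)\in[0,\infty]$ almost surely. For each policy $\pi$, also $J_n(\pi,g\wedge M_n)\to J(\pi,g)$ almost surely.*

**Proof:** The second assertion is a case of the first. Take the past shocks as the state, and let the return, whatever the action, be the one that $\pi$ would earn.

By (6), $\liminf V_n(g\wedge M_n)\ge V(g\wedge L)$ for every $L$, and $V(g\wedge L)\uparrow V(g)$. It remains to prove that $\limsup V_n(g\wedge Cn)\le G$ when $G:=V(g)<\infty$. Fix $\epsilon\in(0,1)$.

*Step 1: choice of constants.* Let $Y_t(z_1,\dots,z_{t-1})$ be the maximum of $g(x_t,a_t)$ over the $m^t$ action sequences. Then $w_tEY_t\le m^tG$. For $k\ge1$ and $N=2^k$, put
$$s_{tk}:=\frac{E(Y_t\wedge2CN)^2}{2CN}.$$
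Summing separately over the levels $2CN$ below and above $Y_t$ gives $\sum_ks_{tk}\le4EY_t$. Hence, with $b:=2m/\beta$, the numbers
$$\sigma_k:=e^{-k}+\sum_tb^{-t}s_{tk}$$
have a finite sum. Put $r_k:=\log(1/\sigma_k)$. Then $r_k\le k$ and $r_k\to\infty$, and we consider only those $k$ for which $r_k>0$.

Define
$$\kappa_{tk}:=\log\big(1+\epsilon+\epsilon b^{-t}/\sigma_k\big).$$
If $r_k\ge2t\log(b/\epsilon)$, then $\kappa_{tk}\ge r_k/2$. In all cases $\kappa_{tk}\ge\log(1+\epsilon)$. Thus there is $c>0$, independent of $t$ and $k$, such that $\kappa_{tk}\ge cr_k/t$. Choose $T$ with
$$\frac{4C}{c}\sum_{t>T}w_tt^3\le\frac\epsilon2, \tag{7}$$
and fix $L>0$.

*Step 2: draws without replacement.* Let $\Pi^n$ be the empirical policy for $g\wedge Cn$. For $n\ge4T$ put
$$W_n:=\sum_{t\le T}w_t\bar E_n^{\Pi^n}(g\wedge L)(x_t,a_t)+\sum_{T<t\le n/4}w_t\bar E_n^{\Pi^n}(g\wedge Cn)(x_t,a_t).$$
Since $g\ge0$,
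$$V_n(g\wedge Cn)\le W_n+\sum_{t\le T}\bar E_n(Y_t-L)^++\sum_tw_tR_n(Y_t)+Cn\beta^{\lfloor n/4\rfloor}.$$
By Hoeffding's theorem, Lemma 2 and dominated convergence in $t$, almost surely
$$\limsup V_n(g\wedge Cn)\le\limsup W_n+\sum_{t\le T}E(Y_t-L)^+. \tag{8}$$

*Step 3: a summable bound.* For $N=2^k\ge4T$, let $B_k$ be the event that $W_n>(1+\epsilon)G+2\epsilon$ for some $n\in[N,2N)$. Suppose that $\mathbb P(B_k)=e^{-\ell}>0$. On $B_k$, let $\tau$ be the *largest* such $n$ and put $\Pi:=\Pi^\tau$. Elsewhere put $\Pi:=\Pi^N$.

The event $B_k\cap\{\tau=n\}$ is $n$-symmetric. Applying (1) on each of these events, we find
$$(1+\epsilon)G+2\epsilon<\sum_{t\le N/2}w_t\,\mathbb E[(g\wedge L_t)(H_t)\mid B_k]. \tag{9}$$
Here $L_t:=L$ for $t\le T$ and $L_t:=2CN$ for $t>T$, and $g(H_t)$ is the return at the last stage of $H_t$.

Both $\Pi$ and $B_k$ are $N$-symmetric, so Lemma 1 applies with sample size $N$. The last term in (3) is at most $2t^2(\log m+\ell)/(\theta N)$. For $0\le y\le M$ and $\theta=\kappa/M$, convexity gives
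$$\frac{e^{\theta y}-1}{\theta}\le ye^{\theta y}\le y+(e^\kappa-1)\frac{y^2}{M}.$$

For $t\le T$, take $M=L$ and $\kappa=\log(1+\epsilon)$. The $t$-th conditional expectation in (9) is then at most
$$(1+\epsilon)E^{\pi'}g(x_t,a_t)+\frac{K(\log m+\ell)}N,\qquad K:=\frac{2T^2L}{\log(1+\epsilon)}.$$
For $t>T$, take $M=2CN$ and $\kappa=\kappa_{tk}$. Since $s_{tk}\le b^t\sigma_k$, the bound is
$$(1+\epsilon)E^{\pi'}g(x_t,a_t)+\epsilon+\frac{4Ct^3(\log m+\ell)}{cr_k}.$$
The same $\pi'$ serves for all $t$, and $J(\pi',g)\le G$. From (7) and (9),
$$\epsilon<(\log m+\ell)\Big(\frac KN+\frac{\epsilon}{2r_k}\Big).$$
For large $k$ we have $K/N\le\epsilon/(2r_k)$. Then $\log m+\ell>r_k$, that is, $\mathbb P(B_k)\le m\sigma_k$.

Thus almost surely only finitely many $B_k$ occur, and $\limsup W_n\le(1+\epsilon)G+2\epsilon$. In (8), let $L\to\infty$ and then $\epsilon\to0$. □

We can now state our assumptions on the return.

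**B1:** $u$ is bounded below.

**B2:** $V((u-L)^+)\to0$ as $L\to\infty$.

**B3:** $V((|u|-L)^+)\to0$ as $L\to\infty$.

**Remark 1:** Condition **B2** holds if $u$ is bounded above. More generally, it holds if $\sum_t\beta^t\sup_\pi E^\pi u^+(x_t,a_t)<\infty$. Indeed, the maximum of $u^+(x_t,a_t)$ over the $m^t$ action sequences is then integrable, and dominated convergence applies. The same argument works for $|u|$. Thus the weighted norm condition implies **B3**.

**Theorem 1:** *Assume* **A1**–**A4**, *and let $M_n$ be positive numbers.*

*(a) Suppose that $M_n\to\infty$ and $M_n=O(n)$. Under* **B1** *or* **B2**, *$V_n([u]_{M_n})\to V(u)\in[-\infty,\infty]$ almost surely.*

*(b) Under the same conditions on $M_n$ and under* **B3**, *the empirical policies $\varphi_n$ for $[u]_{M_n}$ satisfy $J(\varphi_n,u)\to V(u)$ almost surely.*

*(c) If either condition on $M_n$ fails, there is a model satisfying* **B1** *and* **B3** *in which $V_n([u]_{M_n})$ does not converge to $V(u)$, even in probability.*

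**Proof:** (a) Under **B1**, add a constant to $u$ and apply Proposition 2.

Assume **B2**. Proposition 2, applied to $u^+$ and $u^-$, gives $J_n(\pi,[u]_{M_n})\to J(\pi,u)$ for each $\pi$. Taking a maximizing sequence of policies, we get $\liminf V_n([u]_{M_n})\ge V(u)$.

For $M_n\ge K,L>0$ we have
$$[u]_{M_n}\le f_{KL}+\big((u-K)^+\wedge M_n\big),\qquad f_{KL}:=\max\{-L,\,u\wedge K\}.$$
By (6) and Proposition 2,
$$\limsup V_n([u]_{M_n})\le V(f_{KL})+V((u-K)^+).$$
As $L\to\infty$, the value functions for $f_{KL}$ decrease to a function $v\le K$, which may take the value $-\infty$. Since $A$ is finite, $v$ solves the Bellman equation for $u\wedge K$. Iterating this equation along a maximizing stationary policy, and using $v\le K$, gives $v(x_1)\le V(u\wedge K)\le V(u)$. Now let $K\to\infty$.

(b) Let $G_L(x)$ be the value of $(|u|-L)^+$ from the initial state $x$. It is an increasing limit of bounded value functions. Hence it is measurable, and
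$$G_L(x)\ge\beta\int G_L(F(x,a,z))\,\mu(dz)\quad\text{for all }a.$$
Call $x$ *good* if $G_L(x)\to0$. The state $x_1$ is good, and every action leads from a good state to a good state almost surely.

At good states, the value $v(x)$ of $u$ differs from that of $[u]_L$ by at most $G_L(x)$. It follows that $|v|\le L+G_L$ and $v(x)=\max_aq(x,a)$, where
$$q(x,a):=(1-\beta)u(x,a)+\beta\int v(F(x,a,z))\,\mu(dz).$$
Put $d:=v-q\ge0$. Telescoping gives, for all $T$ and $L$,
$$V(u)-J(\varphi_n,u)\le\sum_{t\le T}\beta^{t-1}E^{\varphi_n}d(x_t,a_t)+2\big(L\beta^T+G_L(x_1)\big). \tag{10}$$

Let $q_n$ be the empirical counterpart of $q$ for the return $[u]_{M_n}$. Part (a), applied with the first action prescribed, shows that $q_n(x,a)\to q(x,a)$ almost surely at each good $x$. Since $A$ is finite, $d(x,\varphi_n(x))=0$ for all large $n$.

By Fubini's theorem, for almost every sample this holds at almost every state reached by any fixed finite action sequence. At stage $t$ there are finitely many such sequences, and $\max_ad(x_t,a)$ is integrable under each. By dominated convergence, the sum in (10) tends to zero. Let $T\to\infty$ and then $L\to\infty$.

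(c) If $M_n\not\to\infty$, take a sufficiently large constant return.

If $M_n/n$ is unbounded, choose an increasing sequence $n_j\ge j^2$ with $M_{n_j}\ge j^2n_j$. Let $\mu$ be uniform on $(0,1]$, and put $y(z):=\max\{M_{n_j}:j\le1/z\}$. Let the state record the date and the first two shocks. The return is $y(z_1)1_{\{z_1=z_2\}}$ at stage 3 and zero otherwise. Then $V(u)=0$, whereas
$$V_{n_j}([u]_{M_{n_j}})\ge w_3\,j^2\mu_{n_j}\big((0,1/j]\big)\to\infty$$
in probability. □

**Remark 2:** For returns unbounded on both sides, some condition such as **B2** is needed even without shocks. Suppose that at one date $t$ of her choice the decision maker may receive $\beta^{-t}$, and must then pay $\beta^{-t-1}$ at the next date. Here $V(|u|)<\infty$ and $V(u)=0$. Choosing the first $t$ with $\beta^{-t}\ge M$ shows that $V([u]_M)\ge(1-\beta)^2$ for every $M\ge1$.

We turn to rates of convergence, under the following assumption.

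**B4:** $V(|u|^p)\le1$ for some $p\in(1,2]$.

Other moment bounds reduce to this one by scaling.

To obtain a policy with the optimal rate, we use value iteration with a new block of observations at each step, as in Haskell et al. (2016). Our blocks have geometrically decreasing sizes. Put $\gamma:=\sqrt\beta$ and
$$n_t:=\lfloor n(1-\gamma)\gamma^{t-1}\rfloor.$$
Let $T\ge0$ be the number of positive $n_t$. Take disjoint blocks of sizes $n_1,\dots,n_T$ from the first $n$ observations, with empirical laws $\nu_1,\dots,\nu_T$. Using (4) with $f=[u]_M$, define
$$v_{T+1}:=0,\qquad v_t:=T_{\nu_t}v_{t+1}.$$
The Markov policy $\hat\pi$ uses at stage $t\le T$ the smallest maximizer in the definition of $v_t$. Afterwards it uses action 1.

**Theorem 2:** *Assume* **A1**–**A4** *and* **B4**, *and put $M:=\delta^{-1/p}$. Then, for every $n$,*
$$\mathbb E\,|V_n([u]_M)-V(u)|\le12\,\delta^{1-1/p},\qquad V(u)-\mathbb EJ(\hat\pi,u)\le136\,\delta^{1-1/p}.$$

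**Proof:** Put $f:=[u]_M$ and
$$\rho:=|u-f|+f^2/M=\min\{|u|,\,u^2/M\}\le M^{1-p}|u|^p.$$
Then $V(\rho)\le M^{1-p}=M\delta=\delta^{1-1/p}$. By Proposition 1 with $\epsilon=1$,
$$\mathbb P\Big(|V_n(f)-V(u)|>6M\delta+\frac{2M\ell}{(1-\beta)n}\Big)\le2e^{-\ell}.$$
Integrating over $\ell$ and using $1/((1-\beta)n)\le3\delta/2$ proves the first bound.

We now prove the second. For any fixed policy $\pi$, the number $v_1(x_1)$ is at least the $T$-stage return of $\pi$ under the shock laws $\nu_1,\dots,\nu_T$. The blocks are independent, so this return is unbiased. Therefore
$$\mathbb Ev_1(x_1)\ge V(f)-M\beta^T. \tag{11}$$

Run $\hat\pi$ with true shocks independent of the sample. Until the end of the proof, $\mathbb E$ averages over these shocks as well. Put $g_t(z):=v_{t+1}(F(x_t,a_t,z))$, so that $|g_t|\le M$, and write $\nu g$ for $\int g\,d\nu$.

Let $\phi(y):=y+y^2/(2M)$. Direct calculation gives
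$$\phi(\nu_tg_t)-\mu(\phi\circ g_t)=(\nu_tg_t-\mu g_t)\Big(1+\frac{\nu_tg_t+\mu g_t}{2M}\Big)-\frac{\operatorname{Var}_\mu g_t}{2M}\le e_t,$$
where
$$e_t:=2(\nu_tg_t-\mu g_t)^+-\frac{\operatorname{Var}_\mu g_t}{2M}.$$
Since $v_t(x_t)=(1-\beta)f(x_t,a_t)+\beta\nu_tg_t$ and $\phi$ is convex,
$$\mathbb E\phi(v_t(x_t))\le(1-\beta)\mathbb E\phi(f(x_t,a_t))+\beta\,\mathbb E\phi(v_{t+1}(x_{t+1}))+\beta\,\mathbb Ee_t.$$
Iterating and using $\phi(y)\ge y$, we get
$$\mathbb Ev_1(x_1)\le\mathbb EJ(\hat\pi,\phi\circ f)+M\beta^T+\sum_{t\le T}\beta^t\,\mathbb Ee_t. \tag{12}$$

To bound the last sum, fix the true shocks and an arbitrary action sequence $a_1,\dots,a_k$ with $k\le T$. Define $g_t$ and $e_t$ along this sequence. Then $g_t$ depends only on the blocks after $t$. With $s:=1/(4M)$ we have
$$\mu\big(e^{s(g_t-\mu g_t)}\big)\le e^{s^2\operatorname{Var}_\mu g_t}.$$
Since $e^{y^+}\le1+e^y$, the conditional mean of $\exp(n_te_t/(8M))$ given the later blocks is at most 2. By Jensen's inequality, this remains true with $n_t$ replaced by
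$$b_t:=n(1-\gamma)\gamma^{t-1}/2\le n_t.$$
Integrate over blocks $1,\dots,k$, in this order. The mean of $\exp(\sum_{t\le k}b_te_t/(8M))$ is at most $2^k$.

The actions of $\hat\pi$ form one of $m^k$ sequences. Summing over all sequences and using Jensen's inequality, we obtain along $\hat\pi$
$$\sum_{t\le k}b_t\,\mathbb Ee_t\le8Mk\log(2m),\qquad k\le T.$$
The numbers $\beta^t/b_t$ decrease, and their sum is at most $8/((1-\beta)^2n)$. Summation by parts gives
$$\sum_{t\le T}\beta^t\,\mathbb Ee_t\le128M\delta.$$
Finally, $n(1-\gamma)\gamma^T<1$, so $\beta^T\le3\delta$. From (11) and (12),
$$V(u)-\mathbb EJ(\hat\pi,u)\le2V(\rho)+6M\delta+128M\delta\le136\,\delta^{1-1/p}.\qquad\square$$

The next result shows that no method has a better dependence on $n$, $m$ and $\beta$.

**Theorem 3:** *Let $m\ge2$, $n\ge1$, $\beta\in[1/2,1)$ and $p\in(1,2]$, and put $\delta_0:=\min\{1,\delta\}$. There are finite spaces $X$ and $Z$, functions $F$ and $u$, an initial state, and a finite family of shock laws satisfying* **B4**, *with the following properties.*

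*(a) Every estimator of $V(u)$ based on $n$ observations has mean absolute error at least $2^{-12}\delta_0^{1-1/p}$ under some law in the family.*

*(b) Every rule that chooses a policy from $n$ observations has expected loss at least $2^{-12}\delta_0^{1-1/p}$ under some law in the family.*

*For $p=2$ one can take $0\le u\le1$.*

**Proof:** Put $T:=\lceil1/(1-\beta)\rceil$ and $K:=m^T$. Then $K\ge4$, $\beta^T\ge1/8$ and $n\delta_0\le T\log K$.

Let $Z:=\{0,1\}^{A^T}$. During the first $T$ stages, the state records the actions, which form a word $j\in A^T$. During the next $T$ stages, it records whether coordinate $j$ of at least one shock equals 1. If so, the return is $R$ at every stage after $2T$. All other returns are zero.

Under the law $\lambda_0$, the coordinates of the shock are independent Bernoulli variables with mean $r$. The law $\lambda_j$ differs only in that coordinate $j$ has mean $(1+\eta)r$. We choose
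$$(\eta,\,Tr,\,R)=\begin{cases}(1,\ \delta_0/8,\ \delta_0^{-1/p})&\text{if }p<2,\\ (\sqrt{\delta_0},\ 1/8,\ 1)&\text{if }p=2.\end{cases}$$
In both cases $Tr\eta^2=\delta_0/8$, and $V(|u|^p)\le2TrR^p\le1$ under each law.

Under $\lambda_0$ all words give the same expected return. Under $\lambda_j$ the other words still give this return, while the word $j$ gives more by
$$\Gamma:=\beta^{2T}R\big[(1-r)^T-(1-(1+\eta)r)^T\big]\ge\frac{RTr\eta}{128}=2^{-10}\delta_0^{1-1/p}.$$

A policy sees fewer than $T$ further shocks before completing its word. We therefore allow $n+T$ observations. Let $\Lambda_j$ be their likelihood ratio of $\lambda_j$ to $\lambda_0$. Under $\lambda_0$, the variables $\Lambda_j$ are independent with mean one, and
$$\mathbb E\Lambda_j^2=\Big(1+\frac{\eta^2r}{1-r}\Big)^{n+T}\le\exp\frac{(n+T)\delta_0}{4T}\le\sqrt K.$$

(a) The variance of $K^{-1}\sum_j\Lambda_j$ is at most $(\sqrt K-1)/K\le1/4$. So the law of the observations under $\lambda_0$ is within total variation distance $1/4$ of the average of their laws under the $\lambda_j$. The corresponding values differ by $\Gamma$. The two mean absolute errors thus add up to at least $3\Gamma/4$, and one of them exceeds $\Gamma/4$.

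(b) Averaged over $j$, the probability under $\lambda_j$ of choosing the word $j$ is at most
$$K^{-1}\mathbb E\max_j\Lambda_j\le K^{-1}\Big(\sum_j\mathbb E\Lambda_j^2\Big)^{1/2}\le K^{-1/4}<3/4.$$
Hence the expected loss is at least $\Gamma/4$ for some $j$. □

**Remark 3:** Take $|u|\le1$ and $\beta\ge1/2$, and measure a small error $\epsilon$ in the unnormalized return. Theorems 2 and 3 give the exact sample size $(1-\beta)^{-4}\epsilon^{-2}\log m$, up to absolute constants. For finite models, Azar et al. (2013) obtain the power $(1-\beta)^{-3}$ per state-action pair, with a factor logarithmic in the number of states. The additional power is therefore unavoidable in a bound that ignores the state space.

**Remark 4:** These results count observations, not computing time. The policy in Theorem 2 is not stationary. For the stationary empirical policy we have proved consistency, but no rate.

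## 5. Extension to models with infinite action spaces

The number of actions enters Proposition 1 only through $\log m$, so very fine action grids can be used. Let $A$ now be any measurable space. Let $A_n\subset A$ be finite sets with $m_n\ge2$ elements. A superscript $A_n$ indicates that only these actions are allowed.

**C1:** $u\ge0$, and $V^{A_n}(u\wedge L)\to V(u\wedge L)$ for every $L>0$.

**Proposition 3:** *Assume* **C1**. *If $M_n\to\infty$ and $M_n\log(nm_n)=o(n)$, then*
$$V_n^{A_n}(u\wedge M_n)\to V(u)\in[0,\infty]\quad\textit{almost surely}.$$

**Proof:** Fix $\epsilon\in(0,1)$ and $L$. Apply Proposition 1 with $\ell=2\log n$ to $u\wedge M_n$ and to $u\wedge L$. Almost surely, for all large $n$,
$$(1-\epsilon)V^{A_n}(u\wedge L)-o(1)\le V_n^{A_n}(u\wedge M_n)\le(1+\epsilon)V(u)+o(1).$$
Let $n\to\infty$, then $L\to\infty$ and $\epsilon\to0$. □

**Remark 5:** Condition **C1** holds if $X$ and $A$ are separable metric spaces, $u\ge0$ and every $F(\cdot,\cdot,z)$ are continuous, and the sets $A_n$ increase to a dense subset of $A$. To see this, replace each action of a given policy by the first nearest point of $A_n$. For every shock sequence, the states and returns at each stage converge. Bounded convergence then applies to $u\wedge L$.

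## 6. Applications to models of stochastic optimal growth

**Example 2:** (*One sector, arbitrary shocks*) Let $x\ge0$ be the capital stock and $a\in[0,1]$ the fraction consumed. Put $u(x,a):=U(ax)$, where $U$ is continuous and nonnegative. Matkowski and Nowak (2011) consider the laws of motion
$$x_{t+1}=f((1-a_t)x_t)\,z_t\qquad\text{and}\qquad x_{t+1}=(1+\rho)(1-a_t)x_t+z_t$$
with bounded shocks. They restrict $f$ in the first model, and $U$ and $\beta$ in the second.

Let $f$ be any nonnegative continuous function, $\rho>0$, $\beta\in(0,1)$, and $\mu$ any law on $[0,\infty)$. Take $M_n=\sqrt n$, and let $A_n$ be the dyadic grid of mesh $2^{-\lfloor\log_2n\rfloor}$. By Proposition 3 and Remark 5, in both models the empirical values converge almost surely to the true value. In particular, they tend to infinity if and only if the true value is infinite.

**Example 3:** (*A multi-sector model*) There are $d$ goods, with stocks $x\in[0,\infty)^d$. An action is a matrix $(a_{ij})$, $1\le i\le d$, $0\le j\le d$, with nonnegative entries and unit row sums. Consumption of good $i$ is $c_i=a_{i0}x_i$. Its input into sector $j\ge1$ is $y_{ij}=a_{ij}x_i$. The return is $U(c)$ and the next state is $f(y,z)$.

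Assume that $U$ and $f$ are measurable and nonnegative, that $U$ and $f(\cdot,z)$ are nondecreasing, and that
$$U(\alpha c)\ge\alpha U(c),\qquad f(\alpha y,z)\ge\alpha f(y,z)\qquad\text{for }\alpha\in[0,1].$$
Nonnegative concave functions satisfy these two inequalities. The shock law is arbitrary.

Let $A_n$ consist of the actions whose entries are multiples of $1/(n(d+1))$. Then
$$3\le m_n\le(nd+n+1)^{d^2}.$$
Given an action $a$, round each entry of $(1-1/n)a$ up to the grid. The row sums are at most one, and we assign the remainder to consumption. This gives $a'\in A_n$ with $a'\ge(1-1/n)a$.

Apply this rounding to every action of a policy. By induction, the new path satisfies
$$x'_t\ge(1-1/n)^{t-1}x_t,\qquad U(c'_t)\ge(1-1/n)^tU(c_t). \tag{13}$$
Hence **C1** holds. Proposition 3, with $M_n=\sqrt n$, gives the strong law without any moment assumption.

Now assume **B4** as well, and compute $\delta$ with $m=m_n$. By (13) and Hölder's inequality,
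$$V(u)-V^{A_n}(u)\le\Big(\sum_tw_t\min\{1,t/n\}^{p/(p-1)}\Big)^{1-1/p}\le\Big(\frac1{(1-\beta)n}\Big)^{1-1/p}\le\delta^{1-1/p}.$$
By Theorem 2, the policy $\hat\pi$ computed on the grid satisfies
$$V(u)-\mathbb EJ(\hat\pi,u)\le137\left(\frac{d^2\log(nd+n+1)}{(1-\beta)^2\,n}\right)^{1-1/p}.$$
Thus, under **B4**, the required sample size grows at most quadratically in the number of sectors, up to a logarithmic factor. The utility and the shocks may be unbounded, and the technology may be nonconvex.
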